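# Limits of Inherent Differential Privacy in Small Area Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed variance components, one posterior draw from the Fay–Herriot model satisfies zero-concentrated differential privacy without added noise (Das and Drechsler, 2026). We study how much can be gained by replacing the normal linking model with an arbitrary prior. We keep the normal sampling model with known variances and require privacy at all real values of the direct estimates.

Measure each area in units of its sampling standard error, and let $d$ be the sensitivity of its direct estimate. If the posterior at some data set has standard deviation $\sigma$ and skewness $\gamma$, the privacy loss of a draw is at least $g(d\sigma\sqrt{4+\gamma^2})$, where $g$ is explicit and $g(\eta)\sim\eta^2/8$ near zero. This bound is sharp.

For $m$ areas with a common sensitivity, we then derive the cost in accuracy. If the areas are of two suitably separated types and the sensitivity and privacy level are fixed, draws under every prior have worst-case total squared error at least $m^{1-o(1)}$, whereas adding noise and rounding gives error $o(1)$. If at most $s=o(m)$ areas depart from public reference values and the sensitivity is bounded, we find the best worst-case error over all priors at every privacy level, including its leading constant.

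## Statement of Significance

Publishing a random draw from a small area model gives survey respondents some protection even when no noise is added. Existing guarantees for small area estimates assume that the true area values follow a bell curve. Agencies often prefer other assumptions, for example that only a few areas are unusual.

This paper gives a floor for the privacy loss that holds whatever is assumed about the true values, provided the sampling errors are normal with known variances. The floor can be computed from standard model output. We also exhibit populations for which no model produces draws that are both private and accurate, although deliberately added noise achieves both goals.

## 1 Introduction

Statistical agencies publish model-based estimates for thousands of small domains and must account for what these estimates reveal about respondents. Differential privacy (DP) makes such accounting possible, but it is usually obtained by perturbing the output. Bayesian procedures are an appealing alternative because a posterior draw is already random.

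Das and Drechsler (2026) develop this idea for the model of Fay and Herriot (1979). With fixed variance components, a posterior draw is a Gaussian mechanism. Its privacy loss is determined by the sensitivity of the direct estimate and the posterior variance, and it decreases with shrinkage. They leave other priors for future work.

Other priors matter in practice. Covariates often explain most areas well and a few poorly, which has led to spike-and-slab and global-local linking models (Datta and Mandal, 2015; Tang et al., 2018). These models shrink most areas more strongly than the normal model, so one might expect them to improve privacy and accuracy together.

We establish the limits of this approach over all priors, including improper and hierarchical ones. Throughout, the sampling model is normal with known variances, the direct estimates range over the real line, and the draw is published without further processing.

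1. The posterior variance and skewness at any one data set give a sharp lower bound on the privacy loss (Theorem 1). At a given posterior variance, no prior reduces the normal model's loss $\rho_G$ below $\rho_G(1-\rho_G/9)$.
2. For areas of two types, the squared error of every private posterior draw can exceed that of noise addition by a factor of at least $m^{1-o(1)}$ (Theorem 2).
3. For sparse departures from public reference values, with a common bounded sensitivity, we determine the asymptotic trade-off between privacy and accuracy exactly (Theorem 3).

Section 2 reviews the background. Section 3 states the results, Section 4 applies them, and Section 5 discusses their scope. The proofs are in the supplement.

## 2 Background

### 2.1 Differential Privacy

Let $D_\alpha$ denote the Rényi divergence of order $\alpha$.

**Definition 1** (Bun and Steinke, 2016). A mechanism satisfies $\rho$-zero-concentrated DP ($\rho$-zCDP) if its output laws $P,Q$ on any two neighboring inputs satisfy $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$.

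Letting $\alpha\downarrow1$ gives $\mathrm{KL}(P\|Q)\le\rho$, which is all that our lower bounds use. Pure $\varepsilon$-DP requires instead that $|\log(dP/dQ)|\le\varepsilon$.

Our results involve the function
$$
g(\eta)=\max_{0\le p\le1}\{\log(1-p+pe^\eta)-p\eta\}=\frac{\eta}{e^\eta-1}+\log\frac{e^\eta-1}{\eta}-1 .
\tag{1}
$$

**Theorem** (Harrison and Manurangsi, 2025, Theorem 24). *If $\log(dP/dQ)$ takes values in an interval of length $\eta$, then $D_\alpha(P\|Q)\le\alpha g(\eta)$ for all $\alpha>1$.*

On $[0,\infty)$ the function $g$ is convex and strictly increasing, with $g(0)=0$ and $g(\eta)\sim\eta$ at infinity. The product formula for $\sinh$ gives $g(\eta)=\sum_{j\ge1}\{\log(1+u_j)+2u_j/(1+u_j)\}$ with $u_j=(\eta/2\pi j)^2$. Hence
$$
\frac{\eta^2}{8}-\frac{\eta^4}{576}\le g(\eta)\le\frac{\eta^2}{8},\qquad c^2g(\eta)\le g(c\eta)\le c\,g(\eta)\quad(0\le c\le1).
\tag{2}
$$

### 2.2 Differential Privacy and Posterior Sampling

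Dimitrakakis et al. (2014) and Wang et al. (2015) proved privacy guarantees for posterior draws under boundedness conditions. Geumlek et al. (2017) computed Rényi divergences between posteriors in exponential families, and proved a matching lower bound for logistic regression with a normal prior. Gopi et al. (2022) treated strongly log-concave distributions. Zhou and Liu (2026) express the divergence through posterior exponential moments and derive upper bounds under several tail conditions.

On the accuracy side, Foulds et al. (2016) showed that posterior sampling loses a constant factor of asymptotic efficiency in parametric problems where noise addition loses none.

These results analyze given priors or give sufficient conditions for privacy. Our question requires conditions that every private prior must satisfy.

### 2.3 Small Area Estimation

An area-level model combines a sampling model for the direct estimates $y_1,\dots,y_m$ with a linking model for the area values $\theta_1,\dots,\theta_m$. We measure $y_i$ and $\theta_i$ in units of the sampling standard error $\sigma_{y_i}$, starting from a public reference value such as a synthetic estimate from external data. The sampling model becomes
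$$
y\mid\theta\sim N(\theta,I_m).
$$
The sensitivity $\Delta_{y_i}$ of the direct estimate becomes $d_i=\Delta_{y_i}/\sigma_{y_i}$.

In these units, the coefficient $c_{kk}\le1$ in Proposition 1 of Das and Drechsler (2026) equals the posterior variance $\sigma^2$ of $\theta_k$. Their loss for a respondent in area $k$, when that area is released, is therefore
$$
\rho_G=d_k^2\sigma^2/2\le d_k^2/2 .
\tag{3}
$$

For sparse area effects we use a classical benchmark. Let $\|\theta\|_0$ count the nonzero coordinates, and write $L=\log(m/s)$ for $1\le s\le m$.

**Theorem** (Donoho et al., 1992; Johnstone, 2019, Chapter 8). *As $L\to\infty$,*
$$
\inf_{\hat\theta}\ \sup_{\|\theta\|_0\le s}E_\theta\|\hat\theta-\theta\|^2=(2+o(1))\,sL .
\tag{4}
$$

## 3 Limits on the Privacy Guarantees

We make two assumptions.

1. The sampling variances, sensitivities and reference values are public.
2. Vectors $y,y'\in\mathbb R^m$ are neighbors if they differ in a single coordinate $k$, by at most $d_k$.

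The guarantees of Das and Drechsler hold under this neighbor relation.

### 3.1 Setup and Mechanism Description

A *linking model* is any nonzero measure $\Pi$ on $\mathbb R^m$ for which the posterior
$$
\Pi_y(d\theta)\propto e^{-\|y-\theta\|^2/2}\,\Pi(d\theta)
$$
is proper for every $y$. This includes models with priors on regression coefficients or variance components, mixture models and spatial models.

We call $\Pi$ *$\rho$-private* if the draw $\tilde\theta\sim\Pi_y$ satisfies $\rho$-zCDP. By Section S1.1, this holds exactly when each single-area draw $\tilde\theta_k$ satisfies $\rho$-zCDP. Accuracy is measured by
$$
R(\Pi,\theta)=E_\theta\|\tilde\theta-\theta\|^2,
$$
with the expectation over both the data and the draw. This risk depends only on the marginal posteriors. Our lower bounds therefore also cover independent draws for the separate areas, as used by Das and Drechsler.

### 3.2 A Sharp Lower Bound for Every Linking Model

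**Theorem 1** (Variance–skewness bound). *Let $\Pi$ be any linking model. Suppose that at some $y$ the posterior of $\theta_k$ has standard deviation $\sigma>0$ and skewness $\gamma$. If $\tilde\theta_k$ satisfies $\rho$-zCDP, then*
$$
\rho\ \ge\ g\Big(d_k\,\sigma\sqrt{4+\gamma^2}\Big).
\tag{5}
$$
*For every $y$, $\sigma>0$ and $\gamma$, some linking model with these posterior moments attains equality.*

*Proof.* See Section S1.2.

**Remark 1** (Room for improvement). By (2) and (3), the right side of (5) is at least $\rho_G(1-\rho_G/9)$. Thus, when $\rho_G$ is small, the normal model is nearly optimal for its posterior variance. As $d_k\to0$, the bound is asymptotic to $\rho_G(1+\gamma^2/4)$.

**Remark 2** (Shrinkage need not protect). Suppose the posterior puts mass $1-p$ at $0$ and mass $p$ at $b>0$. Its variance vanishes as $p\to0$, but $\sigma\sqrt{4+\gamma^2}=b$ for all $p\in(0,1)$. Outside the normal model, a small posterior variance at the observed data is no evidence of a small privacy loss.

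### 3.3 Connection to Pure Differential Privacy

Das and Drechsler show that a normal posterior draw cannot satisfy pure DP. Theorem 1 implies that, when areas are independent a priori, changing the shape of the draw is enough to obtain it.

**Proposition 1** (Pure DP with the same error). *Let $\Pi$ be a $\rho$-private product measure, with posterior means $M_i$ and variances $V_i$. Let $\xi_1,\dots,\xi_m$ be independent with density $(2/\pi)(1+x^2)^{-2}$. The release $(M_i+\sqrt{V_i}\,\xi_i)_{i\le m}$ has the same mean and covariance as $\tilde\theta$ at every $y$, and it satisfies pure $\varepsilon$-DP with $\varepsilon=\frac32g^{-1}(\rho)$.*

*Proof.* See Section S1.3.

Heavy-tailed noise with a smoothly varying scale is due to Nissim et al. (2007); see Bun and Steinke (2019) for Student noise. Theorem 1 shows that the posterior standard deviation of a private model always has the required smoothness. Draws from such a model consequently inherit the limits on mean squared error that apply under pure DP.

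### 3.4 Why No Linking Model Can Match Noise Addition

From here on, $d_i=d$ for all areas. The lower bounds remain valid if $d_i\ge d$, and the constructions remain valid if $d_i\le d$. Put
$$
\rho_0=d^2/2,\qquad a_\rho=g^{-1}(\rho)/d .
$$
Here $\rho_0$ is the upper bound in (3). The Gaussian mechanism achieves $\rho$-zCDP by adding $N(0,\rho_0/\rho)$ noise to each $y_i$.

**Theorem 2** (Two types of areas). *For every $m$, every $\mu\ge4$ and every $\rho$-private linking model,*
$$
\max_{\theta\in\{0,\mu\}^m}R(\Pi,\theta)\ \ge\ \frac m4\,e^{-a_\rho(\mu/2+1)} .
$$
*On the same set, the $\rho$-zCDP Gaussian mechanism followed by rounding to $\{0,\mu\}$ has risk at most*
$$
m\mu^2\exp\Big\{-\frac{\mu^2}{8(1+\rho_0/\rho)}\Big\}.
$$

*Proof.* See Section S1.4.

Fix $d$ and $\rho$, and take $\mu=C\sqrt{\log m}$ with $C^2>8(1+\rho_0/\rho)$. Noise addition then has total error $o(1)$. Every $\rho$-private linking model has worst-case error at least $m^{1-o(1)}$, even if it was designed with knowledge of $\mu$. For comparison, the direct estimates have error $m$.

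### 3.5 The Exact Trade-off for Sparse Area Effects

Let $R_s(\Pi)=\sup_{\|\theta\|_0\le s}R(\Pi,\theta)$, and let $R_s^*(\rho)$ be its infimum over all $\rho$-private linking models.

**Theorem 3** (Privacy–accuracy frontier). *If $\rho<\rho_0$, then $R_s^*(\rho)=\infty$. Along any sequence of parameters with $L\to\infty$, $d$ bounded and $\rho\ge\rho_0$,*
$$
R_s^*(\rho)=(1+o(1))\;s\Big(\frac La+\frac a2\Big)^2,\qquad a=\min\{a_\rho,\sqrt{2L}\}.
\tag{6}
$$

*Proof.* See Sections S1.5 and S1.8.

By (6) and (2), a posterior draw can attain the benchmark (4) if and only if
$$
\rho\ge(1-o(1))\,g\big(d\sqrt{2L}\big).
$$
This threshold is asymptotic to $\rho_0L/2$ when $d^2L\to0$, and to $d\sqrt{2L}$ for fixed $d$. In contrast, the Gaussian mechanism followed by a minimax estimator has risk $(2+o(1))(1+\rho_0/\rho)sL$. It attains the benchmark whenever $\rho/\rho_0\to\infty$, however slowly.

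### 3.6 Linking Models That Attain the Frontier

The upper bound in Theorem 3 comes from two constructions. The first lives on a lattice of spacing $a>0$. For $n\in\mathbb Z^m$, define
$$
F(N)=\sum_{j=1}^N\Big(\log\frac mj+a+2\Big),\qquad J_+(n)=\sum_{l\ge1}F(\#\{i:n_i\ge l\}),\qquad J(n)=J_+(n)+J_+(-n).
$$
The function $J_+$ is a sorted $\ell_1$ penalty (Bogdan et al., 2015) applied to the positive part of $n$.

**Proposition 2** (An adaptive lattice prior). *Let $\Pi$ put mass proportional to $e^{-J(n)}$ at $\theta=an$. Then $\Pi$ is $(g(ad)+\rho_0)$-private, and for every $1\le s\le m$,*
$$
R_s(\Pi)\le s\Big(\frac{\log(m/s)+10}{a}+\frac a2+3\Big)^2 .
$$

*Proof.* See Section S1.6.

This prior does not depend on $s$. If $\rho/\rho_0\to\infty$, the spacing $(1-\rho_0/\rho)a_\rho$ attains (6) simultaneously for all sparsity levels with $2L\ge a_\rho^2$. The guarantee concerns one draw from the joint posterior.

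The second construction removes the additive term $\rho_0$ but requires $s$ to be known. It is a spike-and-slab prior whose slab vanishes near zero, as in the non-local priors of Johnson and Rossell (2010). Let $f_T(x)=T^2(x-a)_+e^{-T(x-a)}$.

**Proposition 3** (A spike-and-slab prior with a gap). *For each $a>0$ and $\omega\in(0,1/4)$, there are constants $T$ and $C$ with the following property. If $\lambda=L/a\ge T$, the product of $m$ copies of*
$$
\delta_0(dx)+e^{-\lambda|x|}f_T(|x|)\,dx
$$
*is $\max\{\rho_0,\ g(ad)+\omega\rho_0\}$-private for every $d$, and it satisfies $R_s\le s(L/a+C)^2$.*

*Proof.* See Section S1.7.

## 4 Applications

### 4.1 Poverty and Smoking Prevalence

Das and Drechsler report per-area losses for poverty rates in the American Community Survey (ACS) and smoking rates in the Behavioral Risk Factor Surveillance System (BRFSS). In both cases their values equal (3). Under our two assumptions, any linking model with the same posterior variance has loss at least $g(\sqrt{2\rho_G(4+\gamma^2)})$.

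**Table 1.** Reported losses and the lower bound (5), rounded down.

| Area | Reported $\rho_G$ | Bound for any $\gamma$ | Bound for $\gamma=2$ |
|---|---|---|---|
| ACS, median | 0.048 | 0.0477 | 0.0949 |
| ACS, maximum | 1.51 | 1.30 | 2.35 |
| BRFSS, median | 0.188 | 0.184 | 0.361 |
| BRFSS, maximum | 17.4 | 8.33 | 12.8 |

For the median areas, changing the prior at fixed posterior variance saves at most about 0.5% in the ACS and 2% in the BRFSS. A posterior as skewed as an exponential distribution nearly doubles the loss.

### 4.2 Global-Local Linking Models

The horseshoe prior with global scale $s/m$ has $R_s=O(sL)$ when $s\to\infty$ and $s=o(m)$ (van der Pas et al., 2014, Theorems 3.1 and 3.2). For bounded $d$, Theorem 3 shows that any $\rho$-private prior with this accuracy has $a_\rho\ge c\sqrt L$ for some $c>0$. Its privacy loss is therefore at least a constant times $\min\{d^2L,\ d\sqrt L\}$, which is an unbounded multiple of $\rho_0$.

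## 5 Discussion and Conclusions

At a given posterior variance, the normal linking model is close to the most private one when losses are small. For populations that it fits poorly, other linking models can be much more accurate. Theorems 2 and 3 show that none of them is as accurate as noise addition at a fixed privacy level, in the regimes considered. Inequality (5) also gives reviewers a way to refute a claimed guarantee from two posterior moments.

The results have four limitations.

First, privacy is required for all real values of the direct estimates, in line with the normal sampling model. The proof of (5) uses just one neighboring pair, whose distance from $y$ is bounded in Section S1.2. With binary responses and fixed weights, however, only finitely many direct estimates are possible, and that pair need not be among them.

Second, the lower bounds allow any prior on regression coefficients, but the matching constructions use public reference values. Whether (6) is attainable at every privacy level with unknown coefficients is not settled here.

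Third, Theorem 3 is asymptotic in $\log(m/s)$, which is modest in current surveys. Theorems 1 and 2 and Propositions 1 and 2 hold for every $m$.

Fourth, we bound the error of the draw itself under zCDP. We make no claim about $(\varepsilon,\delta)$-DP or about post-processed draws. Indeed, a draw under the flat prior is a Gaussian mechanism, and an agency can fit its preferred linking model to that draw at no further privacy cost.

# Supplement

## S1 Proofs

### S1.1 Reduction to one area

Fix $k$ and the other direct estimates $y_{-k}$. Let $P_z$ be the posterior of $X=\theta_k$ when $y_k=z$. Then
$$
P_z(dx)=e^{zx-\Lambda(z)}\nu(dx)
$$
for a measure $\nu$ that does not depend on $z$, and $\Lambda$ is finite on $\mathbb R$. We call this family a *section*. Its mean is $M=\Lambda'$, its variance is $V=\Lambda''$, and its third and fourth cumulants are $V'$ and $V''$.

The likelihood ratio between $\Pi_y$ and $\Pi_{y+he_k}$ depends only on $\theta_k$. Their divergence therefore equals that between $P_z$ and $P_{z+h}$. Together with post-processing, this proves the equivalence stated in Section 3.1.

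Direct calculation, as in Geumlek et al. (2017) and Zhou and Liu (2026), followed by Taylor's formula gives
$$
D_\alpha(P_z\|P_{z+h})=\log E_ze^{hX}+\frac{\log E_ze^{-(\alpha-1)hX}}{\alpha-1}=\frac{\alpha h^2}{2}\int V(x)K(x)\,dx .
\tag{S1}
$$
Here $K$ is the triangular probability density with mode $z$ and endpoints $z+h$ and $z-(\alpha-1)h$. Similarly,
$$
\mathrm{KL}(P_z\|P_{z+h})=\int_0^h\{M(z+x)-M(z)\}\,dx .
\tag{S2}
$$

The variances of sections supported on two points at distance $b$ are exactly the translates of $v_b(x)=b^2/\{4\cosh^2(bx/2)\}$, and $\int v_b=b$. For these sections the log-likelihood ratio has range $b|h|$. The theorem of Harrison and Manurangsi thus gives
$$
\frac{h^2}{2}\int v_b(x-c)K(x)\,dx\le g(b|h|)\qquad\text{for all }c\in\mathbb R .
\tag{S3}
$$

### S1.2 Proof of Theorem 1

Take the section through $y$. It is nondegenerate, so $V>0$ everywhere and $M$ maps $\mathbb R$ diffeomorphically onto an open interval $I$. Let $W=V\circ M^{-1}$ be the variance as a function of the mean (Morris, 1982).

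**A quadratic lower bound for $W$.** Write $\mu_3,\mu_4$ for the central moments. Cauchy–Schwarz applied to $X-M$ and $(X-M)^2-V$ gives Pearson's inequality $\mu_3^2\le V(\mu_4-V^2)$. Since $V'=\mu_3$ and $V''=\mu_4-3V^2$,
$$
W'(M)=\frac{\mu_3}{V},\qquad W''(M)=\frac{V\mu_4-3V^3-\mu_3^2}{V^3}\ge-2 .
$$
Put $x_0=M(y_k)$. Taylor's formula gives, for $x\in I$,
$$
W(x)\ge\sigma^2+\gamma\sigma(x-x_0)-(x-x_0)^2=(x-x_-)(x_+-x).
$$
The roots satisfy $x_-<x_0<x_+$ and $b:=x_+-x_-=\sigma\sqrt{4+\gamma^2}$.

The interval $I$ contains $(x_-,x_+)$. Otherwise, at $+\infty$ or at $-\infty$, $M$ would converge to a point of $(x_-,x_+)$ while $M'=W(M)$ stayed bounded away from zero.

**Comparison with a two-point family.** As long as $M\in(x_-,x_+)$,
$$
\frac{d}{dz}\log\frac{M-x_-}{x_+-M}=\frac{b\,W(M)}{(M-x_-)(x_+-M)}\ge b .
\tag{S4}
$$
Given $p\in(0,1)$, choose $z$ with $M(z)=x_-+bp$. For $h\ge0$, (S4) yields
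$$
M(z+h)\ge x_-+\frac{b\,pe^{bh}}{1-p+pe^{bh}} .
$$
This remains true after $M$ reaches $x_+$, because the right side is less than $x_+$. By (S2),
$$
\rho\ge\mathrm{KL}(P_z\|P_{z+d_k})\ge\log(1-p+pe^{bd_k})-p\,bd_k .
$$
Maximizing over $p$ proves (5).

**Sharpness.** Let $\theta_k$ be independent of the other coordinates and supported on $\{x_-,x_+\}$. Choose its weights so that the posterior mean at $y$ is $x_0$. The posterior variance is then $(x_0-x_-)(x_+-x_0)=\sigma^2$, and $\mu_3/\sigma^2=x_++x_--2x_0=\gamma\sigma$. By (S1) and (S3), the draw satisfies $g(bd_k)$-zCDP. ∎

**Location of the pair.** With $\eta=bd_k$, the maximizer is $p=1/\eta-1/(e^\eta-1)\in[1/(2+\eta),1/2]$. Its log-odds are at most $\eta$ in absolute value. At $y_k$, the logarithm in (S4) is at most $\log(4+\gamma^2)$ in absolute value. Hence $z$ and $z+d_k$ lie within $2d_k+b^{-1}\log(4+\gamma^2)$ of $y_k$.

### S1.3 Proof of Proposition 1

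Each $\xi_i$ has mean zero and variance one, so the moments agree. Under a product prior, changing $y_k$ affects only coordinate $k$. A degenerate section gives a constant output, so assume $V>0$.

The density of that coordinate is $q_z(x)=(2/\pi)V^{-1/2}(1+t^2)^{-2}$, where $t=(x-M)/\sqrt V$. Let $\sigma,\gamma$ be the standard deviation and skewness of $P_z$. Then $V'/V=\gamma\sigma$ and $\partial_zt=-\sigma(1+\gamma t/2)$. Writing $t=\tan\varphi$,
$$
\partial_z\log q_z(x)=\sigma\big(\gamma/2+2\sin2\varphi-\gamma\cos2\varphi\big).
$$
This is at most $\frac32\sigma\sqrt{4+\gamma^2}$ in absolute value, and hence at most $\frac32g^{-1}(\rho)/d_k$ by Theorem 1. Integrate over an interval of length at most $d_k$. ∎

### S1.4 Proof of Theorem 2

Let $Z\sim N(0,1)$ have distribution function $\Phi$. The risk of a section when the true value is $x$ is
$$
r(x)=E\{M(x+Z)-x\}^2+E\,V(x+Z).
$$
Since $M$ is nondecreasing, for every $w$,
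$$
r(x)\ge\Phi(w)\{x-M(x+w)\}_+^2,\qquad r(x)\ge\tfrac12\{M(x)-x\}_+^2 .
\tag{S5}
$$

Let $H_a(t)=\min_u\{u^2/2+a|t-u|\}$ be Huber's function. It is even, convex and $a$-Lipschitz, with $H_a(0)=0$ and $H_a(t)=at-a^2/2$ for $t\ge a$.

**Lemma S1.** *Let $a=a_\rho$. Every section of a $\rho$-private model satisfies*
$$
r(x)\ge V(z)\,e^{-H_a(z-x)-a}\qquad\text{for all }x,z .
$$

*Proof.* We may assume $V>0$. Theorem 1 gives $|V'/V|=|\gamma|\sigma\le a$ everywhere. With $t=z-x$, it follows that $r(x)\ge V(z)\,Ee^{-a|Z-t|}$. For any $u$, a shift of $Z$ and Jensen's inequality give
$$
Ee^{-a|Z-t|}=Ee^{-a|Z+u-t|-uZ-u^2/2}\ge e^{-a-a|t-u|-u^2/2}.
$$
Optimize over $u$. ∎

To prove the theorem, we show that every section satisfies
$$
r(0)+r(\mu)\ge\tfrac12e^{-a(\mu/2+1)}.
$$
This is immediate if the left side exceeds $1/2$. Otherwise (S5) gives $M(0)\le1$ and $M(\mu)\ge\mu-1$. Hence $V(z)\ge(\mu-2)/\mu\ge1/2$ for some $z\in[0,\mu]$. Apply Lemma S1 with $x$ the nearer of $0$ and $\mu$.

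Now draw $\theta$ uniformly from $\{0,\mu\}^m$. The pair $(\theta_k,y_k)$ is independent of $y_{-k}$. Given $y_{-k}$, the expected loss in area $k$ is therefore $\{r(0)+r(\mu)\}/2$. Summing over $k$ proves the lower bound.

The Gaussian mechanism rounds an area incorrectly with probability $\Phi\{-\mu/(2\sqrt{1+\rho_0/\rho})\}$. The normal tail bound gives the upper bound. ∎

### S1.5 Proof of Theorem 3: lower bound

**The case $\rho<\rho_0$.** By (S2), the two Kullback–Leibler divergences between $P_z$ and $P_{z+d}$ sum to $d\{M(z+d)-M(z)\}$, which is thus at most $2\rho$. Hence $M(z)\le M(0)+(\rho/\rho_0)(z+d)$ for $z\ge0$. By (S5), $r(\mu)\to\infty$ as $\mu\to\infty$ in every section. Fatou's lemma gives $R(\Pi,\mu e_1)\to\infty$.

**The case $\rho\ge\rho_0$.** If $a_\rho\ge\sqrt{2L}$, the bound follows from (4), because a draw has at least the risk of the posterior mean. Otherwise $2\le a=a_\rho<\sqrt{2L}$ by (2). Put $t=L/a+a/2$. Then $H_a(t)=L$ and $\sqrt{2L}\le t\le L$.

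Suppose that for some fixed $\kappa\in(0,1)$, along a subsequence, there are $\rho$-private models with $R:=R_s(\Pi)\le\kappa^5st^2$. Set $\mu=\kappa t$, so that $R\le\kappa^3s\mu^2$.

Choose a uniform set $S$ of $s-1$ areas and a uniform area $k\notin S$. Generate $y_{-k}$ under $\theta=\mu1_S$. This defines a random section. The law of $y_{-k}$ is the same under $\mu1_{S\cup\{k\}}$, and $k$ is uniform within $S\cup\{k\}$ given that set. Therefore
$$
E\,r(0)\le\frac{R}{m-s+1},\qquad E\,r(\mu)\le\frac Rs .
$$
Some section consequently has $\kappa s\,r(\mu)+(1-\kappa)(m-s+1)\,r(0)\le R$. For this section,
$$
r(\mu)\le\kappa^2\mu^2,\qquad r(0)\le e^{-L+o(L)} .
\tag{S6}
$$

Fix $w\ge0$ with $\Phi(w)\ge\kappa$. By (S5), $M(\mu+w)\ge(1-\sqrt\kappa)\mu$ and $M(0)\le o(1)$. For large $L$, some $z\in[0,\mu+w]$ thus has $V(z)\ge(1-\sqrt\kappa)/2$. Lemma S1 and the convexity of $H_a$ give
$$
\log r(0)\ge-H_a(\kappa t)-a(w+1)-O(1)\ge-\kappa L-O(\sqrt L).
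$$
This contradicts (S6). Since $\kappa<1$ was arbitrary, the lower bound follows. ∎

### S1.6 Proof of Proposition 2

The privacy proof compares each section with a discrete Gaussian family. We use the four functions theorem of Ahlswede and Daykin (1978). It states that if nonnegative functions on a finite distributive lattice satisfy $f_1(x)f_2(x')\le f_3(x\wedge x')f_4(x\vee x')$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. It extends to $\mathbb Z^{m-1}$ by taking growing boxes. For its use in discrete Prékopa–Leindler inequalities, see Halikias et al. (2021).

**Lemma S2.** *Let $U(n)=J(n)+\sum_{i\ne k}(y_i-an_i)^2/2$ and $\Psi(l)=\sum_{n:\,n_k=l}e^{-U(n)}$. Then $\Psi(l-1)\Psi(l+1)\le\Psi(l)^2$.*

*Proof.* We first verify the translation submodularity inequality (Murota, 2003)
$$
U\big((n+\mathbf 1)\wedge n'\big)+U\big(n\vee(n'-\mathbf 1)\big)\le U(n)+U(n').
\tag{S7}
$$
In coordinate $i$, the new pair is $(n_i+1,n_i'-1)$ if $n_i<n_i'$, and $(n_i',n_i)$ otherwise. The quadratic terms therefore satisfy (S7) by convexity.

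For $J_+$, let $A_l=\{i:n_i\ge l\}$ and $B_l=\{i:n_i'\ge l\}$. The left side of (S7) is
$$
F(|A_0\cap B_1|)+\sum_{l\ge1}\big\{F(|A_l\cap B_{l+1}|)+F(|A_l\cup B_{l+1}|)\big\}.
$$
Since $F$ is increasing and concave, this is at most
$$
F(|B_1|)+\sum_{l\ge1}\{F(|A_l|)+F(|B_{l+1}|)\}=J_+(n)+J_+(n').
$$
Applying this to $(-n',-n)$ handles the negative part and proves (S7).

Write vectors as $(n_{-k},n_k)$. By (S7), the four functions theorem applies to $e^{-U(x-\mathbf 1,\,l-1)}$, $e^{-U(x,\,l+1)}$, $e^{-U(x,\,l)}$ and $e^{-U(x-\mathbf 1,\,l)}$. Its conclusion is the claim. ∎

**Privacy.** A section has $P_z(al)\propto\Psi(l)e^{alz-a^2l^2/2}$. Let $Q_{z'}(al)\propto e^{alz'-a^2l^2/2}$, with $z'$ chosen so that the two means agree.

We use a standard sign-change argument (see Whitt, 1985). By Lemma S2, $P_z/Q_{z'}$ is log-concave, so $\{P_z\ge Q_{z'}\}$ is an interval of the lattice. Unless the laws coincide, equality of their masses and means forces this interval to be bounded. Given a convex function $\phi$, subtract its chord over the interval, or a supporting line if the interval is a point. The difference is nonpositive inside the interval and nonnegative outside. Hence $E_{P_z}\phi\le E_{Q_{z'}}\phi$.

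Applying this to the two exponentials in (S1) gives
$$
D_\alpha(P_z\|P_{z+h})\le D_\alpha(Q_{z'}\|Q_{z'+h}).
$$
Jacobi's triple product reads
$$
\sum_{l\in\mathbb Z}e^{alz-a^2l^2/2}=\prod_{j\ge1}(1-e^{-a^2j})\big(1+e^{az-a^2(j-1/2)}\big)\big(1+e^{-az-a^2(j-1/2)}\big).
$$
Differentiating its logarithm twice shows that $Q_z$ has variance $\sum_{j\in\mathbb Z}v_a(z-a(j-\frac12))$. By (S1),
$$
\frac1\alpha D_\alpha(Q_{z'}\|Q_{z'+h})=\sum_{j\in\mathbb Z}G\big(a(j-\tfrac12)\big),\qquad G(c)=\frac{h^2}{2}\int v_a(x-c)K(x)\,dx .
$$
The function $G$ is a convolution of log-concave functions, so its superlevel sets are intervals. An interval of length $\ell$ contains at most $1+\ell/a$ points of a lattice of spacing $a$. Integrating over levels and using (S3), the sum is at most
$$
\sup G+\frac1a\int G\le g(a|h|)+\frac{h^2}{2}.
$$
For $|h|\le d$, this is the claimed guarantee.

**Risk on the support.** Put $\tau=a+2$, and let $S$ be a set of size $s$ containing the support of $\theta$. Write the draw as $an$ and its residual as $\varrho=y-an$.

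The penalty $J$ is subadditive, because the sorted $\ell_1$ norm is a monotone norm. Let $w\in\{0,\pm1\}^m$ have $j_+$ positive and $j_-$ negative entries, with $j=j_++j_-\ge1$. Since $j_+!\,j_-!\ge(j/2e)^j$,
$$
J(w)=F(j_+)+F(j_-)\le j\{\log(2em/j)+\tau\}.
$$
If $w_i\varrho_i\ge x$ throughout the support of $w$, then
$$
\Pi_y(an)\le e^{J(w)-j(ax-a^2/2)}\,\Pi_y(a(n+w)).
$$
Sum over such $n$, and then over the at most $(2es/j)^j$ vectors $w$ with $j$ nonzero entries in $S$. The $j$th largest absolute residual in $S$, denoted $\varrho_{(j)}$, thus satisfies
$$
\Pi_y\Big(\varrho_{(j)}\ge\frac a2+\frac{L+\tau+2\log(2es/j)+v}{a}\Big)\le e^{-jv}\le e^{-v}\qquad(v\ge0).
$$
We have $s^{-1}\sum_{j\le s}\log^2(s/j)\le2$ and $2+2\log(2e)+3\sqrt2<10$. Minkowski's inequality, together with $E(y_i-\theta_i)^2=1$, gives
$$
E\sum_{i\in S}(an_i-\theta_i)^2\le s\Big(\frac{L+10}{a}+\frac a2+2\Big)^2 .
\tag{S8}
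$$

**Risk off the support.** Let $N=\#\{i\notin S:n_i\ge1\}$. For $B\subseteq S^c$, let $\mathbb P_B$ be the joint law of $y\sim N(\theta,I_m)$ and a posterior draw conditioned on $n_B=0$. Put $A=\max_B\mathbb E_BN$.

Take $i\notin S\cup B$ and $l\ge1$. Raising $n_i$ from $0$ to $l$ increases $J$ by at least $l\tau+\log\{m/(1+s+N)\}$. Therefore
$$
\Pi_y(n_i=l\mid n_B=0)\le e^{aly_i-a^2l^2/2}\;e^{-l\tau}\;E_{\Pi_y}\Big[\frac{1+s+N}{m}\,\Big|\,n_B=0,\ n_i=0\Big].
$$
The last factor does not depend on $y_i$, and the first has mean one because $\theta_i=0$. Hence $\mathbb P_B(n_i=l)\le e^{-l\tau}(1+s+A)/m$.

Summing over $i$ and $l$ gives $A\le(1+s+A)/2$, so $1+s+A\le4s$. Now take $B=\emptyset$ and treat negative values in the same way:
$$
E\sum_{i\notin S}a^2n_i^2\le8sa^2\sum_{l\ge1}l^2e^{-l\tau}\le16s\,a^2e^{-a-2}\le2s .
$$
Adding (S8) completes the proof. ∎

### S1.7 Proof of Proposition 3

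Here $c,C>0$ depend only on $a$, and $\lambda\ge T\ge1$. By symmetry it suffices to compute moments for $z\ge0$. Put $u=z-\lambda$.

**The positive slab.** Relative to the atom, this slab has posterior weight $A(u)=\int e^{ux-x^2/2}f_T(x)\,dx$, and $A(u)\ge ce^{au}$ for $u\ge0$. Let $m_1$ and $v_1$ be its posterior mean and variance.

Within the slab, $Y=X-a$ has density proportional to $xe^{\zeta x-x^2/2}$ on $(0,\infty)$, where $\zeta=u-a-T$. Set $I_j=\int_0^\infty x^je^{\zeta x-x^2/2}dx$. Integration by parts gives $I_{j+1}=\zeta I_j+jI_{j-1}$ for $j\ge1$. Hence
$$
EY=\zeta+I_0/I_1,\qquad EY^2=\zeta EY+2,\qquad 1-v_1=I_0I_2/I_1^2-1 .
$$
The last expression is the squared coefficient of variation of $N(\zeta,1)$ truncated to $(0,\infty)$. It is continuous and positive, tends to $1$ as $\zeta\to-\infty$, and is asymptotic to $\zeta^{-2}$ as $\zeta\to\infty$. Consequently
$$
u-T\le m_1\le u_++C,\qquad v_1\le1-c(1+u_+)^{-2}.
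\tag{S9}
$$
For $u\le T/2$ we have $\zeta\le-T/2$. Then $Y$ is stochastically smaller than a gamma variable with shape $2$ and rate $T/2$, so $EY^2\le24/T^2$.

**The full posterior.** The negative slab has unnormalized absolute moments of orders $0$, $1$ and $2$ at most $Ce^{-a(z+\lambda)}\le Ce^{-a(u_++T)}$. Put $q=A/(1+A)$. Bounding $V$ by the second moment about $qm_1$ gives
$$
V\le q(1-q)m_1^2+qv_1+C(1+u_+)^2e^{-a(u_++T)},\qquad |M-qm_1|\le C .
\tag{S10}
$$

As $T\to\infty$, $q(u)\to1/(1+e^{-a(u-a/2)})$. The convergence is uniform because $q$ is monotone and the limit is a continuous distribution function. For $u\le T/2$, also $m_1\to a$ and $v_1\to0$ uniformly. For $u\ge T/2$, (S9) and (S10) give
$$
V\le1-c(1+u)^{-2}+C(1+u)^2e^{-au}.
$$
Put $z_0=\lambda+a/2$. For all sufficiently large $T$, we conclude that
$$
V(z)\le\begin{cases}v_a(|z|-z_0)+\omega,&|z|\le\lambda+T/2,\\ 1,&|z|>\lambda+T/2.\end{cases}
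\tag{S11}
$$

**Privacy.** Choose $C_0>0$ with $v_a\le1/4$ outside $[-C_0,C_0]$, and let $B=\{x:\big||x|-z_0\big|\le C_0\}$. Take $T\ge2a+4C_0$. Every point within $T/4$ of $B$ then satisfies $0<|x|\le\lambda+T/2$. Off $B$ we have $V\le1$, and moreover $V\le1/2$ within distance $T/4$ of $B$.

Let $I$ be the support of $K$ in (S1). There are three cases.

- If $I$ misses $B$, then $\int VK\le1$.
- If $I$ meets $B$ and has length at most $T/4$, it lies on one side of zero. Then (S11) and (S3) give $D_\alpha/\alpha\le g(a|h|)+\omega h^2/2$.
- If $I$ meets $B$ and is longer than $T/4$, let $K^*=\max_BK$ be attained at $x^*\in I\cap B$. One endpoint of $I$ is at least $T/8$ from $x^*$. By concavity of $K$ on $I$, we have $K\ge K^*/2$ on an interval of length $T/16$ adjacent to $x^*$. For large $T$,
$$
\int(V-1)K\le K^*C_0a^2-\frac{K^*}{4}\Big(\frac{T}{16}-4C_0\Big)\le0 .
$$

In each case, $D_\alpha/\alpha\le\max\{\rho_0,\ g(ad)+\omega\rho_0\}$ for $|h|\le d$. The choice of $T$ depends only on $a$ and $\omega$.

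**Risk.** The atom makes the posterior normalizing constant at least one. Since $Ee^{Zx-x^2/2}=1$,
$$
r(0)\le2\int x^2e^{-\lambda x}f_T(x)\,dx\le Ce^{-a\lambda}=Cs/m .
$$
For $z\ge0$, symmetry, (S9) and (S10) give $0\le M(z)\le z+C$. For $u\ge0$ they also give $M(z)\ge m_1-m_1/A-C\ge u-T-C$. Thus $|M(z)-z|\le\lambda+T+C$ for all $z$. Since $V\le C$, we obtain $r(x)\le(\lambda+T+C)^2$ for every $x$. Summing over areas proves the risk bound, with a constant depending on $a$ and $\omega$. ∎

### S1.8 Proof of Theorem 3: upper bound

By passing to subsequences, it suffices to treat two cases.

If $\rho/\rho_0\to\infty$, use Proposition 2 with spacing $a'=(1-\rho_0/\rho)a$. By (2), $g(a'd)+\rho_0\le\rho$. Since $a'\sim a$ and $L/a+a/2\ge\sqrt{2L}\to\infty$, the risk bound is asymptotic to (6).

If $\rho/\rho_0$ is bounded, then $\rho$ is bounded because $d$ is. On bounded intervals $g(\eta)\ge c\eta^2$ for some $c>0$, so $a_\rho$ is bounded too. We may assume that $a=a_\rho\to a_\infty\ge2$. Use Proposition 3 with gap $a'=(1-2\omega)a_\infty$. Eventually $a'\le(1-\omega)a_\rho$, so $g(a'd)+\omega\rho_0\le\rho$ and the model is $\rho$-private. Its risk is at most $(1+o(1))\,sL^2/a'^2$. Letting $\omega\downarrow0$ gives (6). ∎
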